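# Asymptotic Learning with Anonymous Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker who is ambiguous about the precisions of unbiased normal signals, and who updates prior by prior, remains ambiguous about the state however many signals she sees (Reshidi, Thereze and Zhang, 2025). We show that hiding who sent which signal can restore learning. The $N$ sources are divided in advance into pools, and she sees the unordered signals of each pool. For a fixed interval of precisions and pool sizes $n_j$, her range of posterior means has expected width of order $N^{-1}\sum_j\sqrt{n_j}$. She therefore learns the state exactly when the average pool size diverges. For infinitely many pools of size $k$, we determine the surviving ambiguity up to constant factors, for every $k$ and every ratio $\eta$ of highest to lowest perceived precision. Holding fixed the lowest perceived precision and the true distribution of precisions, and taking $\eta\ge2$, it tends to zero if and only if $k/\eta^{1/3}\to\infty$. For general observables satisfying a regularity condition, large pools reduce the worst-case growth rate of likelihood ratios to that of a misspecified i.i.d. Bayesian.

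## 1 Introduction

A customer reads many reviews of a product and has no view on how reliable each reviewer is. Reshidi, Thereze and Zhang (2025), henceforth RTZ, show that if she updates every conjecture about the reviewers by Bayes' rule, she never learns the product's quality. One conjecture says that the reviewers who happened to be enthusiastic are the reliable ones. Another says the opposite. The resulting posteriors stay apart forever.

Both conjectures rely on her knowing who wrote what. The names themselves are uninformative in this model, since true precisions are i.i.d. across reviewers. What happens if the platform removes them?

We keep RTZ's priors, updating rule and preferences, and change only what is displayed. Sources are grouped into pools, and the signals in each pool are shown in random order. Pools of size one give RTZ's model. No signal is withheld, and a Bayesian who regards the sources as exchangeable has the same posterior under every grouping.

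Our first result is that anonymity restores learning. With normal signals and a fixed interval of precisions, the expected ambiguity about the state has order $N^{-1}\sum_j\sqrt{n_j}$, uniformly over groupings. A single pool gives the usual rate $N^{-1/2}$. Pools of size $k$ give order $k^{-1/2}$, however many pools there are.

Our second and main result determines how much anonymity is needed to offset a given amount of ambiguity. Let $\eta$ be the ratio of the highest to the lowest perceived precision. As the number of pools of size $k$ grows, the surviving ambiguity has order

$$\min\left\{\frac{\eta-1}{\sqrt{k\eta}},\ \Big(\frac{\eta}{k^3}\Big)^{1/12},\ \sqrt{\log\Big(e+\frac{\eta}{k^3}\Big)}\right\}.$$

The constants depend only on the lowest perceived precision and the true distribution of precisions. One might expect to need $k\gg\eta$, because otherwise a single source can outweigh the rest of its pool. In fact $k\gg\eta^{1/3}$ suffices, and for $\eta\ge2$ it is necessary. In the range $1\ll\eta\ll k^{3/5}$ we also find the leading constant.

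Last, we consider general observables under a continuity and integrability condition. With large pools, the worst-case evidence for a false state accumulates at the same rate as for the worst Bayesian who believes precisions are i.i.d. No grouping does better. Anonymity also has limits: no grouping rescues RTZ's econometrician, who observes other agents' estimates, unless the state equals the prior mean.

**Related Literature** The model is that of RTZ, which builds on Epstein and Schneider (2007, 2008). Our references to its sections follow the August 2022 working paper. The closest positive result is due to Cheng (2023), who restores learning in the same Gaussian environment with a different revision rule, one that discards models at odds with the sample mean. Our decision-maker discards no model. Marinacci (2002) and Marinacci and Massari (2019) give conditions under which ambiguity fades when each prior learns about an underlying model. Here every source has its own ambiguous precision.

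It is well known that conditioning can enlarge a set of beliefs, so that ignoring information can help (Seidenfeld and Wasserman, 1993; Grünwald and Halpern, 2004). We identify a coarsening that costs an exchangeable Bayesian nothing, and we obtain matching bounds on its effect. Immorlica et al. (2026) study the cost to a Bayesian of not seeing a signal's source, in a model where the source reveals the signaling scheme.

Likelihoods of unordered samples appear in Chen and Wang (2019), who study optimal tests when the composition of sources is known. Han and Niles-Weed (2024) bound their distance from the matching i.i.d. mixture. We need likelihood ratios uniformly over all conjectured compositions, including badly wrong ones. Our last theorem uses matrix scaling together with the van der Waerden bound, an idea we take from Linial, Samorodnitsky and Wigderson (2000).

Compton and Valiant (2024) and Han, Shetty and Shkrob (2026) construct good estimators of a common mean under unknown variances, the latter by fitting a normal scale mixture. Our question concerns the worst posterior rather than the best estimator. Our window arguments are related to Chernoff's (1964) analysis of the mode.

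## 2 Setup

The state has prior $\mathcal N(\mu,1/\rho_\mu)$. We write $\theta$ for its realization and $t$ for a generic state. All probabilities are conditional on $\theta$. Source $i\in\{1,\dots,N\}$ has signal $s_i=\theta+\varepsilon_i$, where the noises are independent and $\varepsilon_i\sim\mathcal N(0,1/\rho_i)$. True precisions are i.i.d. from a distribution $G$ with compact support in $(0,\infty)$. Let $[\rho_0,\rho_1]$ be the smallest interval containing this support.

The decision-maker entertains every conjecture $\hat\rho\in[\underline\rho,\overline\rho]^N$, where $0<\underline\rho<\overline\rho<\infty$. Put

$$\eta=\overline\rho/\underline\rho,\qquad \Delta=\overline\rho-\underline\rho .$$

She is correctly specified if $[\rho_0,\rho_1]\subseteq[\underline\rho,\overline\rho]$. Our results hold whether or not she is.

**Pools** Before signals are drawn, the sources are partitioned into pools $I_1,\dots,I_K$ of sizes $n_1,\dots,n_K$. She knows the partition and sees each pool's signals in uniformly random order.

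**Belief Updating** Let $p_{t,\rho}$ be the $\mathcal N(t,1/\rho)$ density. Under the conjecture $\hat\rho$, the likelihood of what she sees is

$$L(t\mid\hat\rho)=\prod_{j=1}^K\ \frac1{n_j!}\sum_{\pi}\ \prod_{i\in I_j}p_{t,\hat\rho_{\pi(i)}}(s_i), \tag{1}$$

where $\pi$ ranges over the permutations of $I_j$. She applies Bayes' rule to each conjecture and obtains a set of posteriors $\mathbb P_N$. Let $\underline m_N$ and $\overline m_N$ be the smallest and largest posterior means. Define

$$D_N=\max_{P\in\mathbb P_N}\Big(\int(t-\theta)^2\,dP(t)\Big)^{1/2}.$$

We say that she *learns* if $D_N\to0$ in probability. Every posterior mean lies within $D_N$ of $\theta$.

## 3 Asymptotic Beliefs

As in RTZ, it helps to imagine that nature picks the conjecture after seeing the data.

### 3.1 Nature without Labels

Consider a pool with two signals, and a conjecture that one source is precise and the other is not. With labels, nature can attach the high precision to the higher signal. Without labels, Bayes' rule decides the attachment. At each candidate state, the nearer signal is more likely to be the precise one, so the pool's likelihood is symmetric about the midpoint of the two signals.

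In general, nature can favor signals that are *near* a candidate state, but it cannot favor signals that are *above* it. To formalize this, let $q_r(x)=\frac12\min\{x^2,r^2\}$. For a pool $I$, define

$$M(t)=\sup_{r\ge0}\sum_{i\in I}(s_i-t)\mathbf 1\{|s_i-t|\le r\},\qquad U(t)=\sup_{r\ge0}\sum_{i\in I}\big[q_r(s_i-\theta)-q_r(s_i-t)\big].$$

**Lemma 1.** *Let $\ell$ be the log-likelihood of the pool $I$ under any conjecture. For every $t$,*

$$\ell'(t)\le\underline\rho\sum_{i\in I}(s_i-t)+\Delta M(t),$$

$$\ell(t)-\ell(\theta)\le\frac{\underline\rho}{2}\sum_{i\in I}\big[(s_i-\theta)^2-(s_i-t)^2\big]+\Delta U(t).$$

Neither bound depends on the conjecture. The next lemma supplies the strategies that attain our lower bounds. Let $\mathcal H$ consist of the zero function and the functions

$$h(x)=\log\big(1+e^{\lambda-\Delta'x^2/2}\big),\qquad\lambda\in\mathbb R,\quad0<\Delta'\le\Delta .$$

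**Lemma 2.** *Given the data, choose any $h_j\in\mathcal H$ for each pool. Let*

$$V(t)=-\frac{\rho_\mu}{2}(t-\mu)^2+\sum_j\sum_{i\in I_j}\Big[-\frac{\underline\rho}{2}(s_i-t)^2+h_j(s_i-t)\Big]. \tag{2}$$

*The distribution with density proportional to $e^V$ is a convex combination of members of $\mathbb P_N$. In particular, its mean lies in $[\underline m_N,\overline m_N]$.*

### 3.2 When Ambiguity Vanishes

**Theorem 1.** *Fix $G,\underline\rho,\overline\rho,\theta$ and the prior. There are $c,C,N_0>0$ such that, for every $N\ge N_0$ and every partition,*

$$c\,\kappa\le\mathbb E[\overline m_N-\underline m_N]\le2\,\mathbb E D_N\le C\kappa,\qquad\text{where }\ \kappa=\frac1N\sum_{j=1}^K\sqrt{n_j}.$$

*Along any sequence of partitions, the following are equivalent: she learns; $\overline m_N-\underline m_N\to0$ in probability; $K/N\to0$.*

At the true state, deviations at any given distance are equally likely to be positive or negative. Favoring nearby signals therefore gains nature only a sampling fluctuation, of order $\sqrt{n_j}$ in pool $j$. These gains do not cancel across pools, because nature chooses a separate conjecture for each.

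### 3.3 How Much Ambiguity Survives

Now let all pools have size $k$, so that $N=Kk$, and let $K\to\infty$. Define

$$w(k,\eta)=\min\left\{\frac{\eta-1}{\sqrt{k\eta}},\ \Big(\frac{\eta}{k^3}\Big)^{1/12},\ \sqrt{\log\Big(e+\frac{\eta}{k^3}\Big)}\right\}.$$

**Theorem 2.** *There are $c,C>0$, depending only on $G$ and $\underline\rho$, such that for every $k\ge1$ and $\eta>1$, almost surely,*

$$\liminf_{K\to\infty}\ \min\{\overline m_N-\theta,\ \theta-\underline m_N\}\ge c\,w(k,\eta),\qquad\limsup_{K\to\infty}D_N\le C\,w(k,\eta). \tag{3}$$

*Moreover, $\limsup_K D_N\le\sqrt{(\eta-1)/(2\rho_0k)}$ almost surely.*

There are four regimes. The last three rows below assume $\eta\ge2$.

| Ambiguity about precisions | Order of surviving ambiguity |
|---|---|
| $1<\eta\le2$ | $(\eta-1)/\sqrt k$ |
| $\eta\le k^{3/5}$ | $\sqrt{\eta/k}$ |
| $k^{3/5}\le\eta\le k^3$ | $(\eta/k^3)^{1/12}$ |
| $\eta\ge k^3$ | $\sqrt{1+\log(\eta/k^3)}$ |

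A heuristic explains the two middle rows. Conjecturing a few very precise sources rewards states that have many signals within some distance $b$. This reward also pulls beliefs toward the mode of the signal distribution, which is the truth, with strength $\eta b^3$. Nature therefore uses $b\approx\eta^{-1/3}$, the widest window for which this pull remains bounded.

A window holds about $kb$ signals. By selecting favorable pools, nature can inflate their number by a fraction $(kb)^{-1/2}$. A state at distance $\delta$ from the truth then gains $(kb)^{-1/2}\min\{1,\delta/b\}$ in log-likelihood per signal, and it loses $\delta^2$. Equating the two gives both rows. The threshold $\eta=k^3$ is the point at which a window holds about one signal.

In the second regime we can identify the constant. Let $\rho_G=\int\rho^{3/2}dG\big/\int\rho^{1/2}dG$.

**Proposition 1.** *Fix $G$ and $\underline\rho$. Along any sequence of pairs $(k,\eta)$ with $\eta\to\infty$ and $\eta/k^{3/5}\to0$, both bounds in (3) hold with right-hand sides*

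$$(1+o(1))\sqrt{\frac{\eta}{2\rho_Gk}}.$$

When all true precisions are equal, $\rho_G=\rho_0$. The explicit bound in Theorem 2 is then asymptotically exact in this regime.

## 4 Asymptotic Estimate

The decision-maker chooses an estimate $g_N$ to minimize $\max_{P\in\mathbb P_N}\int u(g-t)\,dP(t)$, where $u$ is strictly convex and minimized at $0$. With labels, RTZ show that her limiting estimate depends on $u$ and is generically wrong.

**Corollary 1.** *Fix the interval of precisions, and suppose that $|u|$ is bounded by a polynomial. If $K/N\to0$, then $g_N\to\theta$ and her worst-case expected loss tends to $u(0)$, both in probability.*

Anonymity thus also ends the disagreement that RTZ find between agents with different loss functions.

Under quadratic loss, her minimax loss lies between $(\overline m_N-\underline m_N)^2/4$ and $D_N^2$. With many pools of size $k$, it is therefore of order $w(k,\eta)^2$.

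## 5 Applications

### 5.1 Choosing the Pool Size

A platform may wish to keep pools small, for instance so that each review can be traced to a short list of authors. Solving $w(k,\eta)=\epsilon$ for $k$ gives the size it needs.

**Corollary 2.** *Fix $G$ and $\underline\rho$. For $\eta\ge2$ and all sufficiently small $\epsilon>0$, the smallest $k$ for which $\limsup_K D_N\le\epsilon$ almost surely is, up to factors independent of $\eta$ and $\epsilon$,*

$$\min\{\eta\,\epsilon^{-2},\ \eta^{1/3}\epsilon^{-4}\}.$$

*Along any sequence with $\eta\ge2$, the surviving ambiguity tends to zero if and only if $k/\eta^{1/3}\to\infty$.*

### 5.2 General Observables

Suppose that she sees i.i.d. observables $a_i$ in place of the signals. She believes that a source with precision $\rho$ has density $p_{t,\rho}$ in state $t$. We now allow any positive densities that are continuous in $\rho\in[\underline\rho,\overline\rho]$ and satisfy $\mathbb E\sup_\rho|\log p_{t,\rho}(a_1)|<\infty$ for each $t$. The likelihood is again (1).

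The worst-case evidence per source for a state $t$ against the truth is

$$R_N(t)=\frac1N\sup_{\hat\rho}\log\frac{L(t\mid\hat\rho)}{L(\theta\mid\hat\rho)}.$$

With labels, it converges to $\mathbb E\max_\rho\log[p_{t,\rho}(a_1)/p_{\theta,\rho}(a_1)]$. For a distribution $Q$ on $[\underline\rho,\overline\rho]$, let $p_{t,Q}=\int p_{t,\rho}\,dQ(\rho)$, and define

$$J(t)=\max_Q\ \mathbb E\log\frac{p_{t,Q}(a_1)}{p_{\theta,Q}(a_1)}.$$

**Theorem 3.** *Fix $t$. Along every sequence of partitions, $\liminf_N R_N(t)\ge J(t)$ almost surely. If $K/N\to0$, then $R_N(t)\to J(t)$ in probability.*

Anonymity moves the maximum outside the expectation. With large pools, all conjectures reject $t$ in favor of $\theta$ at a uniform exponential rate exactly when $J(t)<0$. This is the condition that every Bayesian who believes precisions are i.i.d. from some $Q$ rejects it at an exponential rate. What remains of ambiguity is misspecification in the sense of Berk (1966).

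### 5.3 Aggregating Estimates

That remainder can matter. RTZ's econometrician observes $a_i=(\rho_\mu\mu+\rho_is_i)/(\rho_\mu+\rho_i)$. If she conjectures a common precision $\hat\rho$ for all sources, her likelihood does not depend on the partition. Her posterior mean converges to

$$\mu+\Big(1+\frac{\rho_\mu}{\hat\rho}\Big)(\theta-\mu)\int\frac{\rho}{\rho+\rho_\mu}\,dG(\rho).$$

This varies with $\hat\rho$ whenever $\theta\ne\mu$, so no partition restores learning. RTZ's two examples thus fail for different reasons. With observed signals, the failure comes entirely from the labels. With observed estimates, it persists without them.

## 6 Discussion

**Other Coarsenings** Reporting only the sample mean would also restore learning from normal signals. When $G$ is nondegenerate, however, it would withhold information that a Bayesian uses. Removing labels does not.

**Known Composition** RTZ observe that ambiguity persists even if the decision-maker knows what fraction of sources is precise. In a single pool, all her conjectures would then be permutations of one another. She would have exactly one posterior at every sample size.

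**Scope** Theorem 2 bounds lower and upper limits. We do not show that $\overline m_N$ converges for each fixed $k>1$, and we identify the leading constant only in the regime of Proposition 1. Theorem 3 compares states in pairs and does not by itself assert posterior consistency.

## Appendix: Proofs

### Preliminaries

Except in the proof of Theorem 3, shift the state so that $\theta=0$. The signals are then i.i.d. with the even density $f=\int p_{0,\rho}\,dG(\rho)$. Its derivatives are bounded, and $\rho_0x\le-f'(x)/f(x)\le\rho_1x$ for $x\ge0$. Hence, for $t,x\ge0$,

$$e^{-\rho_1x^2/2}\le\frac{f(x)}{f(0)}\le e^{-\rho_0x^2/2},\qquad f(t+x)\le e^{-2\rho_0tx}f(t-x). \tag{4}$$

By symmetry, each argument for $t>0$ has a mirror image for $t<0$. Constants $c,C$ may change from line to line. They depend only on the parameters allowed in the statement being proved.

For a pool $I$ of size $n$, take suprema over intervals $A$ and define

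$$X=\sup_A\Big|\sum_{i\in I}\big(s_i\mathbf 1_A(s_i)-\mathbb E\,s_i\mathbf 1_A(s_i)\big)\Big|,\qquad Y=\sup_A\Big|\sum_{i\in I}\big(\mathbf 1_A(s_i)-\Pr(s_i\in A)\big)\Big|.$$

The maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives $\|X\|_p+\|Y\|_p\le C_p\sqrt n$ for every $p<\infty$. For $t\ge0$, (4) gives

$$\mathbb E\big[(s_1-t)\mathbf 1\{|s_1-t|\le r\}\big]=\int_0^rx\,[f(t+x)-f(t-x)]\,dx\le0. \tag{5}$$

Therefore

$$M(t)\le X+tY\qquad(t\ge0). \tag{6}$$

Expanding (1) shows that every posterior is a mixture of posteriors from the labelled model. This gives a tail bound.

**(T)** *Every member of $\mathbb P_N$ is a mixture of normal distributions with variances at most $1/(N\underline\rho)$ and means bounded in absolute value by $|\mu|+\eta N^{-1}\sum_i|s_i|$.*

In particular, $D_N\le B_N:=|\mu|+\eta N^{-1}\sum_i|s_i|+\underline\rho^{-1/2}$. The sequence $B_N$ is bounded in $L^2$ and converges almost surely.

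We also use the uniform law of large numbers: averages of i.i.d. continuous random functions on a compact metric space, with an integrable envelope, converge uniformly to their mean, almost surely and in $L^1$.

### Proof of Lemma 1

Up to a constant, $\ell(t)=\Phi(x)$, where $x_i=(s_i-t)^2/2$ and

$$\Phi(x)=\log\sum_\pi\exp\Big(-\sum_i\hat\rho_{\pi(i)}x_i\Big).$$

Each weight $\omega_i=-\partial_i\Phi$ is an average of conjectured precisions, so it lies in $[\underline\rho,\overline\rho]$. The function $\Phi$ is symmetric and convex. Monotonicity of its gradient, applied to $x$ and to $x$ with two coordinates exchanged, shows that $x_i<x_l$ implies $\omega_i\ge\omega_l$. By symmetry, equal coordinates have equal weights.

Now $\ell'(t)=\sum_i\omega_i(s_i-t)$ and $\omega_i=\underline\rho+\int_0^\Delta\mathbf 1\{\omega_i>\underline\rho+v\}\,dv$. Each set $\{i:\omega_i>\underline\rho+v\}$ is empty or has the form $\{i:|s_i-t|\le r\}$. Since $M(t)\ge0$, the first inequality follows.

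For the second, let $x$ and $x'$ be the halved squared residuals at $t$ and at $\theta$, each sorted in increasing order. The segment between them consists of sorted vectors. Integrating along it gives $\Phi(x)-\Phi(x')=\sum_i\bar\omega_i(x_i'-x_i)$, with $\overline\rho\ge\bar\omega_1\ge\dots\ge\bar\omega_n\ge\underline\rho$. Thus

$$\ell(t)-\ell(\theta)\le\underline\rho\sum_i(x_i'-x_i)+\Delta\max_{0\le l\le n}\sum_{i\le l}(x_i'-x_i).$$

For $l\ge1$, put $v=x_l'$. Then

$$\sum_{i\le l}(x_i'-x_i)\le\sum_i(v-x_i)_+-\sum_i(v-x_i')_+=\sum_i\big[\min\{x_i',v\}-\min\{x_i,v\}\big]\le U(t).$$

The case $l=0$ holds because $U(t)\ge0$. □

### Proof of Lemma 2

If $h_j=0$, the pool contributes the likelihood of the constant conjecture $\underline\rho$. Otherwise, with $x_i=(s_i-t)^2/2$, it contributes

$$\prod_{i\in I_j}\big(e^{-\underline\rho x_i}+e^{\lambda}e^{-(\underline\rho+\Delta')x_i}\big).$$

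Expand the product, and collect the terms in which the second summand is chosen exactly $l$ times. Their sum is a positive multiple of the pool's likelihood when $l$ sources have precision $\underline\rho+\Delta'$ and the rest have $\underline\rho$. The multiple does not depend on $t$. Multiplying over pools and by the prior proves the claim. □

### Proof of Theorem 1

Write $\bar s=N^{-1}\sum_is_i$, and note that $\kappa\ge N^{-1/2}$.

**Step 1. Upper bound.** Let $e^V$ be any posterior density, and put $d^2=\int t^2e^V\le B_N^2$. Let $X_*$ and $Y_*$ be the sums of $X$ and $Y$ over pools. Lemma 1 and (6) give, for every $t$,

$$tV'(t)\le-\rho_\mu t(t-\mu)+N\underline\rho\,t(\bar s-t)+\Delta\big(|t|X_*+t^2Y_*\big).$$

Integration by parts gives $\int tV'e^V=-1$. Hence

$$N\underline\rho\,d^2\le1+\big(\rho_\mu|\mu|+N\underline\rho|\bar s|+\Delta X_*+\Delta Y_*B_N\big)d.$$

Solving for $d$, we obtain

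$$D_N\le(N\underline\rho)^{-1/2}+|\bar s|+\frac{\rho_\mu|\mu|+\Delta X_*+\Delta Y_*B_N}{N\underline\rho}.$$

Since $\|X_*\|_2+\|Y_*\|_2\le CN\kappa$, Cauchy–Schwarz gives $\mathbb ED_N\le C\kappa$.

**Step 2. Two opposing conjectures.** Take $h(x)=\log(1+e^{-\Delta'x^2/2})$, with $\Delta'\le\Delta$ so small that $|h''|\le\underline\rho/2$. The function $\psi=-h'$ is odd, bounded and nonzero, with bounded derivatives.

For any choice of $h_j\in\{0,h\}$, the function (2) satisfies $cN\le-V''\le CN$ and $|V'''|\le CN$. Let $m$ and $v$ be the mean and variance of the corresponding distribution. Under it, $V'(t)$ has mean $0$ and $(t-m)V'(t)$ has mean $-1$. The second identity gives $v\le C/N$. The first, with Taylor's formula, then gives $|V'(m)|\le C$.

Put $Z_j=\sum_{i\in I_j}\psi(s_i-\bar s)$, so that

$$V'(\bar s)=-\rho_\mu(\bar s-\mu)+\sum_{j:\,h_j=h}Z_j.$$

By the mean value theorem, $m-\bar s$ equals $V'(\bar s)-V'(m)$ divided by a number in $[cN,CN]$. First choose $h_j=h$ exactly when $Z_j>0$, and then exactly when $Z_j<0$. By Lemma 2,

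$$\overline m_N-\underline m_N\ge\frac cN\sum_j|Z_j|-\frac{C(1+|\bar s|)}N. \tag{7}$$

**Step 3. The size of $Z_j$.** Let $Z_j^0=\sum_{i\in I_j}\psi(s_i)-n_j\bar s\,\mathbb E\psi'(s_1)$. Taylor's formula gives

$$Z_j-Z_j^0=-\bar s\sum_{i\in I_j}\big(\psi'(s_i)-\mathbb E\psi'(s_1)\big)+O(n_j\bar s^2),$$

so $\mathbb E|Z_j-Z_j^0|\le C\sqrt{n_j/N}$.

The variable $Z_j^0$ is a sum of independent centered terms, and $\|Z_j^0\|_4\le C\sqrt{n_j}$. Its variance is at least $n_j\min_a\mathbb E(\psi(s_1)-as_1)^2\ge cn_j$, because $\psi$ is not linear. By Hölder's inequality,

$$\mathbb E|Z_j^0|\ge\|Z_j^0\|_2^3\big/\|Z_j^0\|_4^2\ge c\sqrt{n_j}.$$

Taking expectations in (7) proves the lower bound for large $N$.

Finally, $K/N\le\kappa\le\sqrt{K/N}$, and $\overline m_N-\underline m_N\le2D_N\le2B_N$ is uniformly integrable. The equivalences follow. □

### Proof of Theorem 2

Throughout, $M$, $U$, $X$ and $Y$ refer to one pool of size $k$. Put $z=\eta/k^3$.

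**Step 1. Two sufficient conditions for an upper bound.** We claim that $\limsup_KD_N\le\delta$ almost surely under either of the following conditions:

- (a) $\Delta\,\mathbb EM(t)<k\underline\rho\,t$ for all $t>\delta$;
- (b) $\Delta\,\mathbb EU(t)<k\underline\rho\,t^2/2$ for all $t>\delta$.

Fix $\delta'>\delta$ and $T>\delta'+\lim B_N+1$. By (T), the region $|t|>T$ makes a uniformly vanishing contribution to posterior second moments. Let $e^V$ be a posterior density. Eventually $|V'|\le C'K$ on $[-T-1,T+1]$, and hence $e^V\le C''K$ on $[-T,T]$. Here the constants may depend on $k,\eta,T$, but not on the conjecture.

Apply the uniform law to the continuous functions $\max_{\hat\rho}\ell'(t)$ and $\max_{\hat\rho}[\ell(t)-\ell(0)]$, and bound their expectations by Lemma 1. For some $\epsilon>0$, the following holds eventually, for all conjectures. Under (a), $V'\le-\epsilon K$ on $[(\delta+\delta')/2,T]$. Under (b), $V\le V(0)-\epsilon K$ on $[\delta',T]$.

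In either case $[\delta',T]$ has exponentially small posterior mass. So does its mirror image, which proves the claim.

**Step 2. The first term of $w$.** Fix $t>0$ and condition on the distances $d_i=|s_i-t|$. The signs of $s_i-t$ are independent. By (4), the odds of a positive sign are at most $e^{-2\rho_0td_i}$. It follows that

$$\mathbb E\big[e^{2\rho_0t(s_i-t)}\mid d_i\big]\le1.$$

Order the signals by distance from $t$. The exponentials of $2\rho_0t$ times the partial sums of $s_i-t$ form a nonnegative supermartingale starting at $1$. Its maximal inequality gives $\Pr(M(t)\ge x)\le e^{-2\rho_0tx}$, so

$$\mathbb EM(t)\le\frac1{2\rho_0t}. \tag{8}$$

Thus (a) holds with $\delta=\sqrt{(\eta-1)/(2\rho_0k)}$, which is the last assertion of the theorem.

Using (6) for $t\le1$ and (8) for $t\ge1$ gives $\mathbb EM(t)\le C\sqrt k$. So (a) also holds with $\delta=C(\eta-1)/\sqrt k$. The smaller of these two values of $\delta$ is at most $C(\eta-1)/\sqrt{k\eta}$.

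**Step 3. A bound on $U$.** We show that

$$\mathbb EU(t)\le Ck^{-2}t^{-10}e^{-ct^2}\qquad\text{for }t\ge k^{-1/5}. \tag{9}$$

Let $\zeta_i(r)=\mathbf 1\{|s_i-t|\le r\}-\mathbf 1\{|s_i|\le r\}$ and $S(r)=\sum_{i\le k}\zeta_i(r)$. Since $q_r(x)=\int_0^rv\,\mathbf 1\{|x|>v\}\,dv$, we have $U(t)\le U_1+U_2$, where

$$U_1=\int_0^1rS(r)_+\,dr,\qquad U_2=\Big(\sup_{r\ge1}\int_0^rvS(v)\,dv\Big)_+.$$

Put $\tau=\min\{t,1\}$. By (4),

$$-\mathbb E\zeta_1(r)=\int_0^t[f(v-r)-f(v+r)]\,dv$$

is nonnegative for all $r$, and at least $cr\tau^2$ for $r\le1$. Also $\mathbb E\zeta_1(r)^2\le4f(0)r$. Use $e^x\le1+x+x^2$ for $|x|\le1$, and take $a$ to be a small constant multiple of $\tau^2$. This gives

$$\mathbb Ee^{a\zeta_1(r)}\le e^{-cr\tau^4}\qquad(r\le1). \tag{10}$$

*Step 3.1. Short distances.* For $t\le1$, the inequality $S_+\le a^{-1}e^{aS}$ and (10) give

$$\mathbb EU_1\le Ct^{-2}\int_0^1re^{-ckrt^4}dr\le Ck^{-2}t^{-10}.$$

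For $t\ge1$, use $S_+\le\sum_i\mathbf 1\{\zeta_i=1\}\mathbf 1\{S-\zeta_i\ge0\}$. Independence and (10) give $\mathbb ES(r)_+\le2krf(t-1)e^{-c(k-1)r}$ for $r\le1$. Therefore $\mathbb EU_1\le Ck^{-2}e^{-ct^2}$.

*Step 3.2. Long distances.* We have $|S(r)-\mathbb ES(r)|\le2Y$ for all $r$, and $S(r)\le0$ once $r\ge\max_i|s_i|$. Hence

$$U_2\le(\Xi-ck\tau^2)_+,\qquad\text{where }\ \Xi=Y\big(1+\max_is_i^2\big).$$

Gaussian tails give $\|\Xi\|_p\le C_p\sqrt k\log(2k)$. For $t\ge k^{-1/5}$ we have $k\tau^2\ge k^{3/5}$. Taking $p=70$,

$$\mathbb EU_2^2\le\frac{\mathbb E\,\Xi^{70}}{(ck^{3/5})^{68}}\le Ck^{-29/5}\log^{70}(2k)\le Ck^{-5}.$$

Moreover, $U_2=0$ unless some $s_i>t/2$, an event of probability at most $Cke^{-ct^2}$. By Cauchy–Schwarz, $\mathbb EU_2\le Ck^{-2}e^{-ct^2}$. Together with Step 3.1, and after decreasing $c$, this proves (9).

**Step 4. The upper bound.** If $\eta\le k^{3/5}$, then $w$ equals its first term and Step 2 suffices.

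Otherwise $z^{1/12}\ge k^{-1/5}$. By (9), the inequality in (b) holds at any $t\ge k^{-1/5}$ with $t^{12}e^{ct^2}>Cz$. So (b) holds with $\delta=C\min\{z^{1/12},\sqrt{\log(e+z)}\}$. Combining this with Step 2 gives the upper bound in (3).

**Step 5. Selection rules.** A *rule* assigns each pool one of finitely many members of $\mathcal H$. The assignment is a symmetric function of that pool's signals and, possibly, an independent coin. Let $h_*$ be the function assigned to the pool containing source 1.

By the uniform law, the function (2) divided by $N$ converges almost surely, locally uniformly and up to an additive constant, to

$$\Lambda(t)=-\underline\rho\,t^2/2+\mathbb E\,h_*(s_1-t).$$

Together with (T), this shows that the distribution in Lemma 2 concentrates on the maximizers of $\Lambda$. If all those maximizers are at least $\delta$, then $\liminf_K\overline m_N\ge\delta$. The mirror rule gives the same bound for $-\underline m_N$.

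In Steps 6 and 7, the rule assigns either $0$ or a function $h$ determined by a width $b$:

$$h(x)=\log\big(1+e^{\lambda-\Delta x^2/2}\big)=\lambda H(x/b),\qquad\lambda=\frac{\Delta b^2}2,\qquad H(y)=\frac1\lambda\log\big(1+e^{\lambda(1-y^2)}\big).$$

Direct differentiation gives

$$y\le-H'(y)\ \ (0\le y\le1),\qquad0\le-H'(y)\le2y\ \ (y\ge0). \tag{11}$$

If $\lambda\ge1$, it also gives, for $y\ge0$,

$$-H'(y)\le2ye^{1-y^2},\qquad\text{and hence}\qquad H(y)\le e^{1-y^2}. \tag{12}$$

**Step 6. A lower bound of $c\min\{1,w\}$.** Take $b=\min\{1,(2/\Delta)^{1/3}\}$, and put $\beta=\lambda b=\min\{\Delta/2,1\}$. For $\delta\in(0,1]$ to be chosen, let

$$\xi(x)=\operatorname{sign}(x)\,\mathbf 1\{\delta\le|x|\le\delta+b\}.$$

Assign $h$ if $\sum_{i\le k}\xi(s_i)>0$, assign $0$ if the sum is negative, and toss a fair coin if it is zero.

*Step 6.1. The rule tilts the density.* Given $s_1=x$, the probability of assigning $h$ is exactly $\frac12(1+\gamma\xi(x))$, where

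$$\gamma=\Pr\Big(\sum_{i=2}^k\xi(s_i)\in\{0,1\}\Big).$$

Given that $l$ of these summands are nonzero, the last probability is $2^{-l}\binom l{\lfloor l/2\rfloor}\ge c(1+l)^{-1/2}$. Since $\mathbb El\le2f(0)kb$, Jensen's inequality gives $\gamma\ge c\gamma_0$, where $\gamma_0=(1+kb)^{-1/2}$.

Consequently $\Lambda=\mathcal E+\frac\gamma2\mathcal O$, where

$$\mathcal E(t)=-\frac{\underline\rho\,t^2}2+\frac12\int h(x-t)f(x)\,dx,\qquad\mathcal O(t)=\int_\delta^{\delta+b}[h(x-t)-h(x+t)]f(x)\,dx.$$

The function $\mathcal E$ is even. It is maximized at $0$, because $h$ decreases in $|x|$ and $\mathbb E\zeta_1(r)\le0$ for every $r$. Its second derivative is bounded by a constant: use $\|h\|_1\le C$ from (12) if $\Delta\ge2$, and $\|h''\|_\infty\le C$ if $\Delta\le2$. Thus $\mathcal E(t)\ge\mathcal E(0)-C_1t^2$.

The function $\mathcal O$ is odd, and positive for $t>0$. So every maximizer $\hat t$ of $\Lambda$ is nonnegative.

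*Step 6.2. Bounds on $\mathcal O$.* Put $\alpha=\delta/b$. Applying (11) to $y\in[1/4,1/2]$ gives

$$\mathcal O(\delta)\ge f(2)\,\beta\int_0^1[H(y)-H(y+2\alpha)]\,dy\ge c\beta\min\{1,\alpha\}.$$

Next, $|H'|\le C/(1+\alpha)$ on $[\alpha/2,3/b]$. This follows from (12) if $\Delta\ge2$. If $\Delta\le2$, it follows from (11), since then $b=1$ and $\alpha\le1$. Hence, for $0\le t\le\delta/2$,

$$\mathcal O(t)\le\frac{C\lambda t}{1+\alpha}=C\beta\,\frac t\delta\,\frac\alpha{1+\alpha}\le C\,\frac t\delta\,\mathcal O(\delta). \tag{13}$$

*Step 6.3. Choosing $\delta$.* Let $\delta=c_2\min\{\sqrt{\beta\gamma_0},\ \beta\gamma_0/b\}$, with $c_2\le1$. Then $\delta\le1$ and $\delta^2\le c_2\beta\gamma_0\min\{1,\alpha\}$. For a small enough constant $c_2$, this implies $C_1\delta^2\le\frac\gamma4\mathcal O(\delta)$. Therefore

$$\mathcal E(0)+\tfrac\gamma2\mathcal O(\hat t)\ge\Lambda(\hat t)\ge\Lambda(\delta)\ge\mathcal E(0)+\tfrac\gamma4\mathcal O(\delta).$$

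So $\mathcal O(\hat t)\ge\mathcal O(\delta)/2$, and (13) gives $\hat t\ge c\delta$.

If $\Delta\le2$, then $\delta\ge c\Delta/\sqrt k\ge cw$. If $\Delta\ge2$, then $\beta=1$ and $b$ is of order $\eta^{-1/3}$, so

$$\delta\ge c\min\{1,\ (kb)^{-1/4},\ k^{-1/2}b^{-3/2}\}\ge c\min\{1,\ z^{1/12},\ \sqrt{\eta/k}\}\ge c\min\{1,w\}.$$

**Step 7. Large $z$.** Step 6 proves the lower bound in (3) whenever $z$ is below a fixed constant. For larger $z$, set

$$\delta=\sqrt{(\log z)/\rho_1},\qquad b=\frac\epsilon{k\delta},$$

where $\epsilon\in(0,1)$ is a small constant chosen below. Then $\lambda b\ge c\epsilon^3z\delta^{-3}$. For large $z$ we have $\delta\ge1$, $b\le1$ and $\lambda\ge1$.

Assign $h$ exactly when the pool has a signal in $[\delta,\delta+b]$. Given $s_1$, this happens with probability one if $s_1$ lies in that window, and with probability at most $kbf(\delta)$ otherwise.

On the window, $f\ge e^{-2\rho_1}f(\delta)$. Since $H(y)\ge1-y^2$, there is $c_3>0$, independent of $\epsilon$, such that

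$$\Lambda(\delta)\ge-\underline\rho\,\delta^2/2+c_3\lambda bf(\delta).$$

For every $t\le\delta/2$, (12) gives

$$\Lambda(t)\le bf(\delta)h(\delta/2)+kbf(\delta)f(0)\|h\|_1\le\lambda bf(\delta)\big(e^{1-1/(4\epsilon^2)}+C\epsilon\big).$$

Choose $\epsilon$ so that the last bracket is at most $c_3/2$. By (4), $\lambda bf(\delta)\ge cz^{1/2}\delta^{-3}$, which exceeds $\underline\rho\,\delta^2/c_3$ for large $z$. Then $\Lambda(\delta)>\Lambda(t)$ for all $t\le\delta/2$. Every maximizer therefore exceeds $\delta/2\ge c\sqrt{\log(e+z)}\ge cw$. □

### Proof of Proposition 1

Note that $\rho_G=-f''(0)/f(0)$.

**Step 1. Upper bound.** Fix $0<\rho'<\rho_G$. Choose $d_0\le1$ such that $-f'(x)/f(x)\ge\rho'x$ on $[0,2d_0]$, and let $0<t\le d_0$.

The argument for (8) bounds the expected supremum over $r\le d_0$ in $M(t)$ by $1/(2\rho't)$. For $r\ge d_0$, the mean in (5) is at most $-c't$, where $c'>0$ depends on $d_0$. So these radii contribute at most $(X+Y-c'kt)_+$. Using fourth moments,

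$$\mathbb EM(t)\le\frac1{2\rho't}+\frac{C'}{kt^3}.$$

The second term is $o(1/t)$ uniformly for $t\ge\sqrt{\eta/(2\rho_Gk)}$. For $t>d_0$, use (8) and $\eta/k\to0$. Condition (a) thus holds with $\delta=(1+o(1))\sqrt{\eta/(2\rho'k)}$. Now let $\rho'\uparrow\rho_G$.

**Step 2. A Brownian approximation.** Fix $0<u_*<(2\rho_G\underline\rho)^{-1/2}$. For a standard Brownian motion $W$,

$$\mathbb E\sup_{v\ge0}\,[W(v)-\rho_Gu_*v]=\frac1{2\rho_Gu_*}>\underline\rho\,u_*.$$

Choose a finite grid $0=v_0<v_1<\dots<v_n$ on which the expected maximum still exceeds $\underline\rho\,u_*$. Define $y_l$ by $v_l=\frac23f(0)y_l^3$. Put $b=\Delta^{-1/3}$ and $h_0=0$. For $l\ge1$, put

$$h_l(x)=\log\big(1+e^{\Delta(b^2y_l^2-x^2)/2}\big).$$

Then $-h_l'(by)=b^{-2}g_l(y)$, where $g_l(y)=y/(1+e^{(y^2-y_l^2)/(2b)})$. As $b\to0$, $g_l(y)$ converges almost everywhere to $y\mathbf 1\{|y|\le y_l\}$, under a fixed envelope with Gaussian tails. Define

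$$T_l(t)=-(k\Delta)^{-1/2}\sum_{i\le k}h_l'(s_i-t).$$

At $t=0$, the summands are centered and bounded by $O((kb)^{-1/2})\to0$. The covariances converge to $\min\{v_l,v_{l'}\}$. Hence $(T_l(0))_l$ converges in distribution to $(W(v_l))_l$, with bounded second moments.

Write $t=u\sqrt{\Delta/k}$ with $u$ bounded. Then $t/b\to0$, because $\eta=o(k^{3/5})$. For $l\ge1$,

$$\operatorname{Var}\big(T_l(t)-T_l(0)\big)\le f(0)\int[g_l(y-t/b)-g_l(y)]^2dy\to0.$$

Also $f(t+x)-f(t-x)=2xt\,[f''(0)+O(|t|+|x|)]$, which gives $\mathbb ET_l(t)=-\rho_Guv_l+o(1)$. Thus, uniformly for bounded $u$,

$$\big\|T_l(t)-T_l(0)+\rho_Guv_l\big\|_2\to0.$$

**Step 3. Lower bound.** Use the rule that selects an index $l_*$ maximizing $T_l(0)-\rho_Gu_*v_l$. For any fixed $A$, uniformly in $-A\le u\le u_*$,

$$\sqrt{k/\Delta}\;\Lambda'(t)=-\underline\rho\,u+\mathbb ET_{l_*}(t)\ge-\underline\rho\,u_*+\mathbb E\max_l[W(v_l)-\rho_Gu_*v_l]-o(1).$$

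The right-hand side is eventually positive.

Take $A>(2\rho_0\underline\rho)^{-1/2}$. By the proof of Lemma 2, the derivative of each pool's term in (2) is a weighted average of derivatives $\ell'$. The mirror images of Lemma 1 and (8) therefore give $\Lambda'(t)>0$ for $u<-A$ as well.

All maximizers of $\Lambda$ are thus at least $u_*\sqrt{\Delta/k}$. Apply Step 5 of the proof of Theorem 2, and let $u_*\uparrow(2\rho_G\underline\rho)^{-1/2}$. □

### Proof of Corollary 1

By (T), posterior moments of every fixed order are bounded in probability, uniformly over $\mathbb P_N$. Since $D_N\to0$, it follows that $\max_P\int u(-t)\,dP(t)\to u(0)$. For any posterior mean $m$, Jensen's inequality and the optimality of $g_N$ give

$$u(0)\le u(g_N-m)\le\max_P\int u(g_N-t)\,dP(t)\le\max_P\int u(-t)\,dP(t).$$

Strict convexity forces $g_N-m\to0$, and $|m|\le D_N\to0$. □

### Proof of Theorem 3

Put $\varphi_Q=\log(p_{t,Q}/p_{\theta,Q})$. It is continuous in $Q$ on the weakly compact set of distributions, with an integrable envelope. So the maximum defining $J(t)$ is attained and the uniform law applies.

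**Step 1. Lower bound.** For every partition and every state $t'$,

$$\prod_ip_{t',Q}(a_i)=\int L(t'\mid\hat\rho)\,dQ^{\otimes N}(\hat\rho).$$

Hence $R_N(t)\ge N^{-1}\sum_i\varphi_Q(a_i)$. Apply the strong law at a maximizing $Q$.

**Step 2. One pool.** Consider a pool of size $n$, and a conjecture taking at most $d$ distinct values. Write $L$ for the pool's likelihood. We claim that some $Q$ satisfies

$$\frac{L(t)}{L(\theta)}\le(n+1)^d\prod_{i\le n}\frac{p_{t,Q}(a_i)}{p_{\theta,Q}(a_i)}. \tag{14}$$

A positive square matrix can be made doubly stochastic by positive row and column scalings (Sinkhorn, 1964). So there are $y_l>0$, summing to one, such that with $Q=\sum_ly_l\delta_{\hat\rho_l}$ the matrix

$$\big(y_l\,p_{\theta,\hat\rho_l}(a_i)\big/p_{\theta,Q}(a_i)\big)_{i,l\le n}$$

is doubly stochastic. The column sums show that equal values of $\hat\rho_l$ have equal weights $y_l$.

A doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n$ (Egorychev, 1981; Falikman, 1981). Therefore

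$$\prod_ip_{\theta,Q}(a_i)\le n^n\Big(\prod_ly_l\Big)L(\theta). \tag{15}$$

Let $\nu_1,\nu_2,\dots$ be the multiplicities of the conjectured values. The probability that $n$ independent draws from $Q$ reproduce these multiplicities is

$$n^n\Big(\prod_ly_l\Big)\cdot\binom n{\nu_1,\nu_2,\dots}\prod_v\Big(\frac{\nu_v}n\Big)^{\nu_v}\ \ge\ n^n\Big(\prod_ly_l\Big)(n+1)^{-d}.$$

The inequality holds because the factor after the dot is the probability of the modal outcome of a multinomial distribution with at most $(n+1)^d$ outcomes. Keeping only these draws gives

$$\prod_ip_{t,Q}(a_i)\ge n^n\Big(\prod_ly_l\Big)(n+1)^{-d}L(t).$$

With (15), this proves (14).

**Step 3. Upper bound.** Round every conjecture to an equally spaced grid of $d$ points. Let $\epsilon_d(a)$ be the largest resulting change in $\log p_{t,\rho}(a)$ or $\log p_{\theta,\rho}(a)$. By dominated convergence, $\mathbb E\epsilon_d(a_1)\to0$ as $d\to\infty$. By (14),

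$$R_N(t)-J(t)\le\frac2N\sum_i\epsilon_d(a_i)+\frac1N\sum_j\Big[d\log(n_j+1)+\sup_Q\Big|\sum_{i\in I_j}\big(\varphi_Q(a_i)-\mathbb E\varphi_Q(a_1)\big)\Big|\Big].$$

By the uniform law, the expectation of the bracket is $o(n_j)$. For each $\epsilon>0$ it is thus at most $\epsilon n_j+C_{\epsilon,d}$. If $K/N\to0$, we obtain

$$\limsup_N\mathbb E\big(R_N(t)-J(t)\big)_+\le2\,\mathbb E\epsilon_d(a_1).$$

Let $d\to\infty$ and combine with Step 1. □
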